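# Censoring Can Hide Linear Dynamics: The case of VAR(p) and Partial Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurring message of recent work on censored statistics is that censoring costs only polynomial factors, provided that the observable sets are known and each sample survives with constant probability. Plevrakis (2021) proved this for fully observed linear dynamical systems (LDSs), with sets that may depend on the trajectory. That paper asked whether the result extends to vector autoregressions of order $p$ and to partially observed LDSs. We show that it extends to neither.

We construct two well-conditioned VAR$(p)$ models of dimension $\mathrm{poly}(p)$, in which one lag-one coefficient equals $+1$ and $-1$ respectively. Without censoring, a constant number of steps tells them apart. With censoring, $2^{\Omega(p)}$ steps are needed, even though every state survives with conditional probability at least $10^{-3}$, the sets are known exactly, and computation is unlimited. This is tight up to the constant in the exponent. For partially observed LDSs of dimension $d$, we prove a lower bound of $\exp(d^{\Omega(1)})$, already for systems that mix in three steps.

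The proof treats the process noise as a communication channel. Over this channel, the observable set carries out an oblivious transfer, so that a set known to the learner behaves like an unknown one.

## 1 Introduction

A dynamical system is *censored* if its output $y_t$ reaches the learner only when it lies in an *observable set* $S_t$. Learning from such data is an old problem in time series analysis (Zeger and Brookmeyer, 1986). The first efficient algorithm is due to Plevrakis (2021). It handles $x_t=Ax_{t-1}+w_t$ with $y_t=x_t$, under the following conditions, which we state informally and in a slightly stronger form.

- **Stability.** The system forgets its past at an exponential rate.
- **Known sets.** The set $S_t$ is revealed to the learner. It may depend on the past trajectory, but not on the current noise.
- **Survival.** Given the past, the output lands in $S_t$ with at least constant probability.

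**Beyond consecutive observations.** That algorithm regresses an observed state on its observed predecessor. For a VAR$(p)$ model, this requires $p+1$ consecutive observations, which are exponentially rare. For a partially observed LDS, the predecessor is never seen. The first two open problems of Plevrakis (2021) ask whether these models can be learned efficiently by other means.

**Known and unknown censoring.** There is reason to expect a positive answer. With independent data, known sets and constant survival suffice for learning Gaussians and for linear regression (Daskalakis et al., 2018, 2019). By contrast, an arbitrary unknown set makes even Gaussian estimation impossible (Daskalakis et al., 2018). Knowledge of the sets thus appears to be the dividing line.

### Our Contributions

**The lower bound.** We answer both questions negatively (Theorem 1). The bounds are unconditional, and they hold for constant accuracy. One version gives the learner a complete description of every set. A second version uses efficiently decidable sets and allows exponentially many membership queries.

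**What remains learnable.** Regression on consecutive observations succeeds with $2^{O(p)}$ times polynomially many steps, so its exponential cost is necessary and sufficient. If the sets do not depend on the trajectory, polynomial time suffices (Proposition 3.1). Both upper bounds are short reductions to known results.

**Technical contributions and insights.** We first show that *secret* sets can make two different systems look exactly alike, while keeping survival bounded below. We then show that, in high dimension, known sets can simulate secret ones. The mean of the next output has a part that is known to whoever chooses the sets, but not to the learner. This part serves as a key that encrypts 27 candidate sets. The noise decides which candidate is used, and a surviving output reveals that candidate only.

### 1.1 Further Related Work

**Truncated and missing data.** Diakonikolas et al. (2024) prove statistical-query lower bounds for unknown truncation sets. Ma et al. (2024) and Verchand et al. (2026) study Gaussian data with an unknown missingness mechanism. Our sets are known.

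**Linear system identification.** Uncensored, partially observed systems admit polynomial guarantees under conditioning assumptions (Tsiamis and Pappas, 2019; Bakshi et al., 2023). The exponential lower bound of Tsiamis and Pappas (2021) comes from poor excitation, whereas our systems have isotropic noise. We know of no earlier superpolynomial lower bound caused by censoring with known sets and constant survival.

**Cryptography from noise.** Oblivious transfer from noisy channels originates with Crépeau and Kilian (1988). With one-way communication over an erasure channel, it is information-theoretically impossible (Garg et al., 2015), but it becomes possible with ideal obfuscation and inverse-polynomial error (Agrawal et al., 2021). Our transfer may fail with constant probability, because failures are censored. Its ingredients are standard: syndrome decoding with privacy amplification (Bennett et al., 1988; Impagliazzo et al., 1989), and error-correcting secret sharing (Shamir, 1979; McEliece and Sarwate, 1981). In Appendix B, the membership oracle plays a role similar to ideal obfuscation in Agrawal et al. (2021).

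## 2 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\varphi,\Phi$ for the standard normal density and distribution function. For $z\in\mathbb R^m$, the vector $|z|$ lists the absolute values of the coordinates, and $\tau(z)\in\mathbb F_2^m$ indicates the negative ones. The symbol $\bot$ denotes a missing value, and $\widetilde O$ hides logarithmic factors. The integer $k$ is always larger than a suitable absolute constant.

## 3 Censored Dynamics with Hidden Variables: Model, and Main Theorem

Let $w_t\sim\mathcal N(0,I)$ be i.i.d. We consider the stationary solutions of

$$\text{VAR}(p):\quad x_t=\sum_{i=1}^pA_ix_{t-i}+w_t,\quad y_t=x_t,$$

$$\text{partially observed LDS}:\quad x_t=Ax_{t-1}+w_t,\quad y_t=Cx_t.$$

A *censor* chooses $S_t$ as a function of $x_{<t}$ and of private coins that are independent of the noise. It is an *$\alpha$-censor* if, almost surely and for every $t\ge1$,

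$$\mathbb P[y_t\in S_t\mid x_{<t},S_t]\ge\alpha .$$

For $t=1,\dots,T$, the learner receives $y_t$ if $y_t\in S_t$, and $\bot$ otherwise. Her *view* consists of these values and the sets $S_1,\dots,S_T$.

The survival condition is stronger than that of Plevrakis (2021), which concerns only steps that follow an observation and permits exceptions. By Azuma's inequality, it also implies that at least $\alpha T/2$ outputs are observed with high probability.

**Theorem 1.** *Let $\alpha=10^{-3}$. There is an absolute constant $c>0$ such that, for all large $k$, each of the following classes contains two systems, indexed by $\theta\in\{+1,-1\}$, in which a fixed entry of $\mathbb E[y_{t+1}y_t^\top]$ equals $\theta$.*

*(a) VAR$(k)$ models of dimension $\widetilde O(k^7)$, with $\|[A_1\cdots A_k]\|=O(1)$ and spectral density between $\Omega(1)I$ and $O(1)I$. Here a fixed entry of $A_1$ also equals $\theta$.*

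*(b) Partially observed LDSs of state dimension $\widetilde O(k^6)$, with $A^3=0$, $\|A\|=O(1)$, and $C$ a coordinate projection.*

*For either pair, the following statements hold.*

*(i) The two systems have $\alpha$-censors under which their views are within total variation distance $Te^{-ck}$.*

*(ii) The two systems have $\alpha$-censors whose sets are decidable with $\mathrm{poly}(k)$ elementary real operations, and under which any learner making $Q$ membership queries guesses a uniformly random $\theta$ with probability at most $\frac12+(Q+1)Te^{-ck}$.*

**Remark 3.1.** Without censoring, an empirical covariance determines $\theta$ with probability 99% after $O(1)$ steps.

**Remark 3.2.** As in Plevrakis (2021), the learner is given the sets, but not the rule that generates them. In (a), this rule depends on $\theta$. In (b), a single rule serves both systems, so it too may be disclosed.

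Call a VAR$(p)$ model *$\kappa$-regular*, for $\kappa\ge1$, if $\|A_i\|\le\kappa$ for all $i$ and $x_t=\sum_{j\ge0}\Psi_jw_{t-j}$ with $\|\Psi_j\|\le\kappa e^{-j/\kappa}$. The models we construct for (a) are $O(p)$-regular.

**Proposition 3.1.** *The coefficients of a $\kappa$-regular VAR$(p)$ model in $\mathbb R^d$ can be estimated to Frobenius error $\epsilon$, with probability 90%, in the following settings.*

1. *Under any $\alpha$-censor with $\alpha\le1/2$, trajectory length and time $\alpha^{-O(p)}\mathrm{poly}(d,p,\kappa,1/\epsilon)$ suffice.*
2. *Suppose the sets are fixed in advance, and $\mathbb P[x_t\in S_t,\ x_{t+j}\in S_{t+j}]\ge\alpha^2$ for all $t$ and $1\le j\le p$, where $\alpha$ is a constant. Then $\mathrm{poly}(d,p,\kappa,1/\epsilon)$ suffices.*

We prove Proposition 3.1 in Appendix C. With Theorem 1, it shows that for constant $\alpha\le10^{-3}$, and for $d,\kappa$ polynomial in $p$, the worst-case sample complexity is $2^{\Theta(p)}$.

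## 4 Censoring with Secret Sets

Both hard pairs are built on one *core process*. Let $(Z_t,h_t)\in\mathbb R^2\times\mathbb R^D$ be i.i.d. $\mathcal N(0,2I)$. The censor knows $(Z_t,h_t)$ before step $t$, and the learner never sees it. The output is $(Y_t,V_t,U_t)$, where

$$Y_t=Z_{t,1}+Z_{t,2}+w^Y_t,\qquad V_t=\theta\Delta_{t-1}+\eta_t,\qquad U_t=h_t+w^U_t, \tag{1}$$

and $\Delta_t=Z_{t,1}-Z_{t,2}+w_t^Y$. The noises $w^Y_t,w^U_t$ are standard Gaussian. The $\eta_t$ are i.i.d. centered Gaussians whose variance does not depend on $\theta$. All these variables are independent. Note that $\mathbb E[V_{t+1}Y_t]=\theta$.

### 4.1 Hiding the Sign

Suppose for now that the sets are secret, and ignore $U_t$. It is not enough to vary the survival probability of a sample within constant factors, since distinct Gaussians have an unbounded density ratio. We therefore act in two stages. At time $t$, a random window for $Y_t$ makes the law of $\Delta_t$ symmetric up to a constant factor. At time $t+1$, a random gate removes this factor.

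**The window.** Given $Z=Z_t$, define

$$j_{\rm safe}=\begin{cases}\lceil Z_1+Z_2\rceil,&Z_1<0,\\ \lfloor Z_1+Z_2\rfloor-1,&Z_1\ge0,\end{cases}\qquad j_{\rm decoy}=\lfloor 2Z_1+Z_2\rfloor .$$

Let $J_t$ be $j_{\rm safe}$ with probability $\frac13$, $j_{\rm decoy}$ with probability $\frac13e^{-Z_1^2/4}$, and a special symbol $\varnothing$ otherwise. Put $Y_t^\circ=Y_t$ if $\lfloor Y_t\rfloor=J_t$, and $Y^\circ_t=\bot$ otherwise.

The event $\lfloor Y_t\rfloor=j_{\rm safe}$ says that $w^Y_t$ lies in a unit subinterval of $[-2,2]$ on which $Z_1w_t^Y\le0$. Hence

$$\mathbb P\big[\lfloor Y_t\rfloor=j_{\rm safe}\mid Z_t\big]\ge\Phi(2)-\Phi(1)>0.135. \tag{2}$$

Let $f(y,\delta)$ be the density of $(Y_t^\circ,\Delta_t)$, where $y\in\mathbb R\cup\{\bot\}$.

**Claim 4.1.** *For all $y$ and $\delta$, we have $f(y,-\delta)\ge f(y,\delta)/9$.*

*Proof.* Given $Z$ and $w=w_t^Y$, we have $J_t=\varnothing$ with probability at least $\frac13$. So $f(\bot,\cdot)$ lies between $\frac13$ and $1$ times the $\mathcal N(0,5)$ density. This settles the case $y=\bot$.

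For real $y$, let $X=(Z_1+w,Z_2)$. Then $Y_t=X_1+X_2$ and $\Delta_t=X_1-X_2$, so negating $\delta$ swaps $X_1$ and $X_2$. Let $\psi$ be the $\mathcal N(0,2I_2)$ density, which is invariant under this swap. It suffices to show that the density of $X$, restricted to the event $\{Y_t^\circ\ne\bot\}$, lies in $[0.06\psi,\,0.54\psi]$.

On the safe branch, $Z_1w\le0$, so $\psi(Z)/\psi(X)=e^{(2Z_1w+w^2)/4}\le e^{w^2/4}$. This branch contributes at most

$$\tfrac13\psi(X)\int e^{w^2/4}\varphi(w)\,dw=\tfrac{\sqrt2}{3}\psi(X)<0.472\,\psi(X).$$

On the decoy branch, the factor $e^{-Z_1^2/4}$ turns the density of $Z_1$ into $\varphi/\sqrt2$. When $Z_1$ is standard normal, $X$ has density $\psi$, and $Z_1-w\sim\mathcal N(0,2)$ is independent of $X$. Moreover, $2Z_1+Z_2=Y_t+(Z_1-w)$. So this branch contributes $\psi(X)/(3\sqrt2)$ times the $\mathcal N(0,2)$-mass of a unit interval containing zero. That mass lies in $[0.26,0.283]$, so the contribution lies in $[0.06\psi,\,0.067\psi]$. ∎

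**The gate.** Draw $g_{t+1}\in\{0,1\}$ by the Metropolis acceptance rule

$$\mathbb P[g_{t+1}=1\mid\text{past}]=\min\left\{1,\frac{f(Y_t^\circ,-\Delta_t)}{f(Y_t^\circ,\Delta_t)}\right\}\ge\frac19 . \tag{3}$$

The *ideal view* shows $(Y_t,V_t)$ at the times $1\le t\le T$ with $g_t=1$ and $\lfloor Y_t\rfloor=J_t$. At all other times it shows $\bot$.

**Lemma 4.2.** *The law of the ideal view does not depend on $\theta$.*

*Proof.* The ideal view is a function of the i.i.d. triples $(Y_t^\circ,g_{t+1},g_{t+1}V_{t+1})$, $t\ge0$. The first two entries do not involve $\theta$. On $\{g_{t+1}=1\}$, the pair $(Y_t^\circ,\Delta_t)$ has density $\min\{f(y,\delta),f(y,-\delta)\}$, which is even in $\delta$. So on this event, $(Y_t^\circ,\theta\Delta_t+\eta_{t+1})$ has the same law for both signs. ∎

### 4.2 From Secret Sets to Known Sets

Announcing $(J_t,g_t)$ would fail for two reasons. It would leak information, and the announced set would often be empty, which violates survival. Instead, the censor will publish an encrypted list of choices, one of which is safe, and let the noise in $U_t$ select among them.

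**Theorem 2.** *For all large $k$, there are $D=\widetilde O(k^6)$, a field $\mathbb F_q$ with $q\ge k^2$, and a scheme of the following form. Let $h\sim\mathcal N(0,2I_D)$ and $w\sim\mathcal N(0,I_D)$ be independent, and let $U=h+w$. From $h$, independent coins, and messages $s=(s_1,\dots,s_{27})\in\mathbb F_q^{27}$, a sender computes public data $\pi$, which define a map $\mathrm{Dec}_\pi:\mathbb R^D\to\mathbb F_q\cup\{\bot\}$. There are an index $I\in\{0,\dots,27\}$ and an event $\mathcal G$, determined by $h,w$ and the coins alone, with the following properties.*

1. *(Correctness.) $\mathbb P[\mathcal G]\ge1-e^{-k}$ and $\mathbb P[I=0]\ge\frac12$. On $\mathcal G$, we have $\mathrm{Dec}_\pi(U)=s_I$, where $s_0=\bot$.*
2. *(Privacy.) Given $\mathcal G$ and $I$, the law of $\pi$ does not depend on $s$. Given $\mathcal G$ and $I=i\ge1$, the law of $(\pi,U)$ depends on $s$ only through $s_i$.*
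3. *(Survival.) With probability at least $1-e^{-k}$ over $h$ and the coins, $\mathbb P_w[\mathrm{Dec}_\pi(U)=s_i]\ge0.01$ for all $s$ and all $i\ge1$.*

The theorem makes no promise about what $U$ reveals when $I=0$. In our application, these outputs are censored.

## 5 Proof of Theorem 2

Set

$$n=\lceil k^2\log k\rceil,\qquad m=\lceil k^4\log^3k\rceil,\qquad D=27nm,\qquad q=2^b\in(n,2n].$$

Identify $\mathbb F_q$ with $\mathbb F_2^b$ as an additive group. Split the $D$ coordinates into 27 *slots*, each consisting of $n$ *blocks* of length $m$. Each block will act as an erasure channel with polynomially small error. Secret sharing will then make the error exponentially small.

### One block

Here $h$ and $U$ denote their restrictions to one block. Define

$$r=|h|,\qquad \sigma=\tau(h),\qquad v_j=(-1)^{\sigma_j}U_j,\qquad e=\tau(v)=\tau(U)+\sigma .$$

Given $h$, we have $v\sim\mathcal N(r,I)$. Thus $\sigma$ is uniform and independent of $(r,v)$, and the same holds for $\tau(U)$.

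For $z\in\mathbb R^m$, let $\nu_z$ be the product measure on $\mathbb F_2^m$ whose $j$-th bit is $1$ with probability $1/(1+e^{2r_j|z_j|})$. By Bayes' rule, the error pattern $e$ has law $\nu_U$ given $(r,|U|)$, and also given $(r,U)$. Let

$$\Lambda=-\log_2\nu_U(e)=\sum_{j=1}^m\log_2\big(1+\exp(-2r_jv_j)\big),$$

and let $\lambda=\lambda(r)$ be the median of $\Lambda$ given $r$. Define the list

$$\mathcal L(z)=\{x\in\mathbb F_2^m:\nu_z(x)\ge2^{-\lambda}\},\qquad\text{so that}\qquad|\mathcal L(z)|\le2^\lambda .$$

Call the block *near* if $\Lambda\le\lambda$, that is, if $e\in\mathcal L(U)$. Call it *far* if $\Lambda>\lambda+2k$, and *borderline* otherwise. The conditional law of $\Lambda$ is continuous, so given $h$, the block is near with probability exactly $\frac12$.

**Claim 5.1.** *$\mathbb P[\text{borderline}]=O(k/\sqrt m)$, and $\mathbb P[\lambda>m-4k]\le e^{-\Omega(m)}$.*

The sender draws uniform matrices $H\in\mathbb F_2^{\ell\times m}$ and $G\in\mathbb F_2^{b\times m}$, where $\ell=\lceil\lambda\rceil+b$. She publishes $(r,H,G,H\sigma)$ and uses $G\sigma$ as the block's *key*.

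On input $z$, the decoder *flags* the block if some $x\in\mathcal L(z)$ satisfies $H(\tau(z)+x)=H\sigma$. It then guesses that the key is $G(\tau(z)+x)$, using the first such $x$. At $z=U$, the equation reads $Hx=He$, so the flag is a function of

$$B=(r,|U|,H,G,He).$$

Call the block *confused* if some $x\in\mathcal L(U)\setminus\{e\}$ satisfies $Hx=He$. Every near block is flagged. A flagged block that is not confused is near, and its key is guessed correctly.

For the analysis, we use an extra coin to divide the unflagged blocks into two kinds. If $Ge=\rho_0$, declare the block *silent* with probability

$$\frac{\min_\rho\mathbb P[Ge=\rho\mid B]}{\mathbb P[Ge=\rho_0\mid B]},$$

and *leaky* otherwise. Given $B$ and that the block is silent, $Ge$ is exactly uniform.

**Claim 5.2.** *$\mathbb P[\text{confused}]\le1/q$, and $\mathbb P[\text{leaky}]\le\mathbb P[\text{borderline}]+1/q$.*

Both claims are proven in Appendix A.

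### The scheme

All blocks use independent coins. Let $K=\lfloor n/2+z_0\sqrt n/2\rfloor$, where $\Phi(-z_0)=1/27$, and fix distinct nonzero $a_1,\dots,a_n\in\mathbb F_q$.

For slot $i$, the sender draws a uniform polynomial $P_i$ of degree at most $K$ with $P_i(0)=s_i$. Any $K$ of the *shares* $P_i(a_j)$ are independent and uniform. In block $j$ of slot $i$, she publishes the *ciphertext* $P_i(a_j)+G\sigma$. The data $\pi$ consist of everything published.

A pattern of flags *selects* $i$ if slot $i$ has more than $K+2k$ flags and every other slot has at most $K-k$. If there is no such $i$, it selects $0$.

If the flags at $z$ select $i\ge1$, the decoder subtracts its guessed keys from the flagged ciphertexts of slot $i$. It looks for a polynomial of degree at most $K$ that agrees with all but at most $k$ of the results. Two such polynomials would agree at more than $K$ points, so there is at most one. If it exists, $\mathrm{Dec}_\pi(z)$ is its value at zero. In every other case, $\mathrm{Dec}_\pi(z)=\bot$.

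Let $I$ be the index selected at $z=U$. Let $\mathcal G$ be the event that at most $k$ blocks are confused, at most $k$ are leaky, and in every block the rows of $H$ and $G$ together are linearly independent. Neither $I$ nor $\mathcal G$ depends on $s$.

### Correctness

By Claims 5.1 and 5.2, the expected number of blocks that are confused, leaky or borderline is $O(nk/\sqrt m+n/q)=o(k)$. The blocks are independent, so the Chernoff bound gives

$$\mathbb P[\text{more than $k$ blocks are confused, leaky or borderline}]\le e^{-2k}. \tag{4}$$

If $\lambda\le m-4k$, then $\ell+b\le m-2k$, and the rows are dependent with probability at most $4^{-k}$. A union bound over the blocks yields $\mathbb P[\mathcal G]\ge1-e^{-k}$. On $\mathcal G$, at most $k$ guesses are wrong, so $\mathrm{Dec}_\pi(U)=s_I$.

Let $N_i$ be the number of near blocks in slot $i$. Given $h$ and the coins, the $N_i$ are independent $\mathrm{Bin}(n,\frac12)$ variables. Since $k=o(\sqrt n)$, the central limit theorem shows that, for any thresholds $K',K''=K+O(k)$,

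$$\mathbb P[N_i>K',\ N_j\le K''\ \text{for all } j\ne i]\ \longrightarrow\ \tfrac1{27}\left(\tfrac{26}{27}\right)^{26}\in(0.0138,\,0.0139). \tag{5}$$

On $\mathcal G$, slot $i$ has between $N_i$ and $N_i+k$ flags. Hence $\mathbb P[I\ne0]\le27\cdot0.0139+o(1)<\frac12$.

### Privacy

First, condition on $(r,v,H,G)$ and the extra coin in every block. This determines $I$ and $\mathcal G$, and leaves the vectors $\sigma$ independent and uniform. On $\mathcal G$, each pair $(H\sigma,G\sigma)$ is therefore uniform. So all values $H\sigma$ and all ciphertexts are independent and uniform, whatever $s$ is. This proves the first statement.

For the second, condition instead on the following:

- $B$ and $\tau(U)$ in every block;
- the set of silent blocks;
- $e$ in every block that is not silent.

Silent blocks are unflagged, and hence not confused. So this information determines $I$ and $\mathcal G$. It also determines $U$, every $H\sigma=H\tau(U)+He$, and the keys of the blocks that are not silent. The keys $G\tau(U)+Ge$ of the silent blocks remain independent and uniform.

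Suppose that $\mathcal G$ holds and $I=i\ge1$. Every other slot has at most $K-k$ flagged blocks and at most $k$ leaky ones. In these at most $K$ blocks, the shares are independent and uniform. In its remaining blocks, the keys are independent and uniform. Thus all ciphertexts outside slot $i$ are independent and uniform, and they are independent of those in slot $i$. The law of the latter depends on $s$ only through $s_i$.

### Survival

For each block, consider its conditional probability of being confused, given $h$ and the matrices. These are independent $[0,1]$-valued variables, with total mean at most $27n/q\le27$. By the Chernoff bound, their sum is below $k/2$ with probability at least $1-e^{-k}$.

Fix such an outcome. By Chebyshev's inequality, at most $k$ blocks are confused, with probability $1-O(1/k)$ over $w$. If in addition $N_i>K+2k$ and $N_j\le K-2k$ for all $j\ne i$, then the decoder returns $s_i$. By (5), this has probability at least $0.01$. ∎

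## 6 The Hard Systems and Proof of Theorem 1

We construct a censor for the core process (1), and then embed this process in the two models. We treat statement (i) here. Appendix B gives the core censor for (ii), to which the same embeddings apply.

### The censor

Identify $\mathbb F_q$, as a set, with $\mathbb Z_{q-1}\cup\{\varnothing\}$. Encode a pair $(J,g)$ as $J\bmod(q-1)$ if $J\ne\varnothing$ and $g=1$, and as $\varnothing$ otherwise. The censor draws $J_0$ as in Section 4.1. At each time $t\ge1$, it does the following.

1. Let $\mu_t$ be the conditional law of $(J_t,g_t)$ prescribed in Section 4.1. By (3), it gives mass at least $\frac13\cdot\frac19$ to the *safe pair* $(j_{\rm safe},1)$.
2. Place the safe pair at a uniform position of a list of length 27. Fill the other positions with draws from $(27\mu_t-\delta_{\rm safe})/26$, where $\delta_{\rm safe}$ is the point mass at the safe pair. Each position then has law $\mu_t$.
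3. Apply Theorem 2 to $h_t$ and the encoded list. Announce the resulting $\pi_t$, which describes
$$S_t=\{(Y,V,U):\ \mathrm{Dec}_{\pi_t}(U)=\lfloor Y\rfloor\bmod(q-1)\}.$$
If the event in Theorem 2(3) fails, announce the whole space instead. We call this a *fallback*.
4. After the step, compute $I_t$, and let $(J_t,g_t)$ be the list entry at position $\max\{I_t,1\}$.

This rule does not use $\theta$.

**Survival.** Fix the past and the censor's coins, and suppose there is no fallback. The safe pair's message is decoded with probability at least $0.01$ over $w^U_t$. Independently, $\lfloor Y_t\rfloor=j_{\rm safe}$ with probability at least $0.135$, by (2). The product exceeds $\alpha$.

**Lemma 6.1.** *Under this censor, the views of the core process for $\theta=\pm1$ are within total variation distance $6Te^{-k}$.*

*Proof.* Let $\Omega_t$ consist of $h_t$, $w_t^U$ and the coins used for Theorem 2 at time $t$. The $\Omega_t$ are i.i.d., and $\Omega_t$ determines $I_t$ and $\mathcal G_t$.

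The lists and the process $(Z_t,Y_t,V_t,J_t,g_t)_t$ are functions of $(I_t)_t$ and of randomness independent of $(\Omega_t)_t$. Every fixed list position has law $\mu_t$. So, conditionally on $(\Omega_t)_t$, this process has exactly the law described in Section 4.1. In particular, its ideal view is independent of $(\Omega_t)_t$.

Say that a *wraparound* occurs if $J_t\ne\varnothing$ and $|\lfloor Y_t\rfloor-J_t|\ge q-1$. By Gaussian tails, this has probability $e^{-\Omega(q^2)}$. Except with probability $3Te^{-k}$, all $\mathcal G_t$ hold and there is no fallback or wraparound. In that case, time $t$ is observed exactly when $I_t\ne0$ and the ideal view shows $(Y_t,V_t)$. The selected message is then $\lfloor Y_t\rfloor\bmod(q-1)$.

Now consider a simulator that is given only the ideal view. For each $t$, it draws $I_t$ from its law given $\mathcal G_t$, and continues as follows.

- If $I_t\ne0$ and $(Y_t,V_t)$ is shown, it draws $(\pi_t,U_t)$ given $\mathcal G_t$, $I_t$ and the selected message. It reports $\pi_t$ and $(Y_t,V_t,U_t)$.
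- Otherwise, it draws $\pi_t$ given $\mathcal G_t$ and $I_t$. It reports $\pi_t$ and $\bot$.

In the real experiment, the pairs $(\pi_t,U_t)$ are independent once we condition on the lists, the above process, and all $I_t$ and $\mathcal G_t$. By Theorem 2(2), their reported parts have exactly the laws that the simulator uses. So the real and simulated views can be coupled to agree, except with probability $3Te^{-k}$. By Lemma 4.2, the law of the simulated view does not depend on $\theta$. ∎

### Partially observed systems

Let the state be $(\xi_t,Y_t,W_t,V_t,U_t)$, where $\xi_t\in\mathbb R^{D+2}$ equals its own process noise. Put $(Z_t,h_t)=\sqrt2\,\xi_{t-1}$, define $Y_t$ and $U_t$ by (1), and let

$$W_t=2Z_{t,2}+w_t^W,\qquad V_t=\theta(Y_{t-1}-W_{t-1})+w_t^V .$$

This is an LDS with identity noise covariance, $\|A\|=O(1)$ and $A^3=0$. Let $C$ keep the coordinates $(Y,V,U)$. The output is the core process, with $\eta_t=w_t^V-\theta w^W_{t-1}\sim\mathcal N(0,2)$. This proves case (b).

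### VAR(k) models

Here no coordinate is permanently hidden, so we draw the secrets from censored steps. Let $n_0=\lceil(k-1)/4\rceil$. The state is $(\xi^{(1)}_t,\dots,\xi_t^{(k-1)},Y_t,V_t,U_t)$, where each $\xi_t^{(i)}\in\mathbb R^{D+2}$ equals its own process noise. Define

$$\zeta_t=(\zeta_{t,1},\zeta_{t,2},\zeta_t^U)=\sqrt{2/n_0}\ \sum_{i=1}^{k-1}\xi^{(i)}_{t-i},$$

$$Y_t=\zeta_{t,1}+\zeta_{t,2}+w_t^Y,\qquad U_t=\zeta_t^U+w_t^U,\qquad V_t=w_t^V+\begin{cases}Y_{t-1}-2\zeta_{t-1,2},&\theta=+1,\\-Y_{t-1}+2\zeta_{t-1,1},&\theta=-1.\end{cases}$$

This is a VAR$(k)$ model of dimension $k(D+2)$, whose coefficient matrix has norm $O(1)$. The $(V,Y)$ entry of $A_1$ is $\theta$.

On the unit circle, $A(z)=\sum_iA_iz^i$ satisfies $\|A(z)\|=O(1)$ and $A(z)^3=0$. So $I-A(z)$ and its inverse are bounded, which gives the bounds on the spectral density. For both signs,

$$V_t=\zeta_{t-1,1}-\zeta_{t-1,2}+\theta w^Y_{t-1}+w_t^V. \tag{6}$$

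In particular, $\mathbb E[V_{t+1}Y_t]=\theta$.

**The censor.** Count all times $t\le0$ as censored. For $t\ge0$, let $\mathcal B_t$ consist of the first $n_0$ lags $i\in\{1,\dots,k-1\}$ for which time $t-i$ was censored. If there are too few, add the first unused lags, and call this a *shortage*. Write $\zeta_t=\widetilde\zeta_t+o_t$, where $\widetilde\zeta_t$ collects the terms with $i\in\mathcal B_t$.

For $\theta=+1$, let $(Z_t,h_t)=\widetilde\zeta_t$. For $\theta=-1$, first swap the first two coordinates of $\widetilde\zeta_t$. By (6), in both cases the shifted output

$$\big(Y_t-o_{t,1}-o_{t,2},\ \ V_t-o_{t-1,1}+o_{t-1,2},\ \ U_t-o_t^U\big) \tag{7}$$

satisfies (1) with $\eta_t=w_t^V$. We apply the core censor to (7), and leave the $\xi$-coordinates unconstrained. The resulting set depends only on $x_{<t}$ and the coins, and it has the same survival probability as the core set.

**Reduction to the core.** The arrays $\Xi_t=(\xi_{t-i}^{(i)})_i$ are disjoint, and hence independent. The set $\mathcal B_t$ is determined by earlier core steps, which do not involve $\Xi_t$. Condition on those steps and on the earlier arrays. Then $\widetilde\zeta_t\sim\mathcal N(0,2I)$, and the ordered list $E_t$ of entries of $\Xi_t$ outside $\mathcal B_t$ is standard Gaussian and independent of $\widetilde\zeta_t$. By induction, (7) has the law of the core process, and $(E_t)_t$ is independent of the entire core experiment.

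The offset $o_t$ is a function of $E_t$. If there is no shortage, every $\xi$-coordinate that the learner sees belongs to some $E_t$, or to an unused array $\Xi_t$ with $t>T$. So her view is a function, not depending on $\theta$, of the core view and of independent Gaussians. A membership query for the new set amounts to one query for the core set.

It remains to bound shortages. The events $\{I_t=0\}$ are independent, have probability at least $\frac12$, and imply censoring unless there is a fallback. By Hoeffding's inequality, a shortage occurs by time $T$ with probability at most $T(e^{-(k-1)/8}+e^{-k})$. Together with Lemma 6.1, this proves case (a). ∎

## 7 Conclusion and Future Work

Known sets and constant survival do not make linear dynamics efficiently learnable once the regressors can be hidden. Our construction uses high dimension, a small survival constant, and a censor that sees the hidden past. This leaves three questions.

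- Is there a polynomial-time algorithm in high dimension when $S_t$ depends only on past *observations*?
- Does the lower bound persist when the survival probability is close to one, or when the sets are convex?
- What is the smallest dimension in which VAR$(p)$ models require $2^{\Omega(p)}$ steps?

## A Technical Claims

### A.1 Proof of Claim 5.1

Let $\mathcal Q(X;a)=\sup_x\mathbb P[x\le X\le x+a]$. The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that, for independent $X_j$ and $a\ge1$,

$$\mathcal Q\Big(\sum_jX_j;a\Big)\le\frac{O(a)}{\sqrt{\sum_j(1-\mathcal Q(X_j;1))}} .$$

Apply it conditionally on $r$, with $X_j=\log_2(1+\exp(-2r_jv_j))$. If $r_j\in[1,2]$, then $v_j\ge0$ implies $X_j\le1$, and $v_j\le-1$ implies $X_j\ge3$. Both events have probability at least $\Phi(-3)$, so $1-\mathcal Q(X_j;1)\ge\Phi(-3)$. With probability $1-e^{-\Omega(m)}$, there are $\Omega(m)$ such indices. Taking $a=2k$ proves the first bound.

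Unconditionally, the $X_j$ are i.i.d., nonnegative and nonconstant. Since $2^{-X_j}$ is the conditional probability of the realized bit $e_j$, we have $\mathbb E[2^{X_j}]=2$. Jensen's inequality gives $\mathbb E[X_j]<1$. Since $k=o(m)$, the Chernoff bound gives $\mathbb P[\Lambda>m-4k]\le e^{-\Omega(m)}$. Finally, $\mathbb P[\lambda>m-4k]\le2\,\mathbb P[\Lambda>m-4k]$, because $\lambda$ is a conditional median. ∎

### A.2 Proof of Claim 5.2

Each $x\ne e$ satisfies $Hx=He$ with probability $2^{-\ell}$. Hence $\mathbb P[\text{confused}]\le 1/q$, since $2^{\lambda-\ell}\le1/q$.

The second bound is a leftover-hash computation. Fix $(r,|U|)$, let $\nu=\nu_U$, and let $\nu'$ be the restriction of $\nu$ to $\{x:\nu(x)<2^{-\lambda-2k}\}$. Given $H$ and $G$, write $\nu(a,\rho)$ and $\nu'(a,\rho)$ for the masses of the cell $\{x:Hx=a,\ Gx=\rho\}$. Let $\bar\nu$ be the average of $\nu'(a,\rho)$ over the $2^\ell q$ cells.

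If the value $He=a$ leaves the block unflagged, the probability that $He=a$ and the block is leaky equals

$$\sum_\rho\nu(a,\rho)-q\min_\rho\nu(a,\rho)\ \le\ \sum_\rho(\nu-\nu')(a,\rho)+q\sum_\rho|\nu'(a,\rho)-\bar\nu| .$$

Sum over these $a$. The first term becomes the probability that the block is unflagged and not far. Such a block is borderline.

For the second term, two distinct points share a cell with probability $1/(2^\ell q)$. Therefore

$$\mathbb E_{H,G}\sum_{a,\rho}(\nu'(a,\rho)-\bar\nu)^2\le\sum_x\nu'(x)^2\le2^{-\lambda-2k}.$$

By Cauchy–Schwarz, the second term contributes at most $q\sqrt{2^\ell q\,2^{-\lambda-2k}}\le\sqrt2\,q^22^{-k}\le1/q$ in expectation. ∎

## B Efficiently Decidable Sets

We now give the core censor for Theorem 1(ii). The oracle stores $h_t$, the medians and the messages, and nothing is published. On input $z$, it flags a block if $\tau(z)+\sigma\in\mathcal L(z)$, that is, if

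$$\sum_j\log_2\big(1+\exp(-2h_jz_j)\big)\le\lambda .$$

It applies the selection rule of Section 5, and decodes to the selected message, or to $\bot$ if $0$ is selected. Let $I_t$ be the index selected at $U_t$. The censor is otherwise as in Section 6, so membership takes $O(D)$ operations.

At $U_t$, the flagged blocks are exactly the near ones. By (5), given $h_t$, each nonzero index is selected with probability at least $0.01$, and $\mathbb P[I_t=0]\ge\frac12$. Survival follows as before, and no fallback is needed.

**The mock experiment.** Report time $t$ as observed if $I_t\ne0$ and the ideal view shows it. At a censored time, answer "no" to every query. At an observed time, first remove the query's flags from all blocks that are far at $U_t$. If the remaining flags select $I_t$, answer using the message $\lfloor Y_t\rfloor\bmod(q-1)$. Otherwise, answer "no".

The mock transcript is a function of the ideal view, the variables $(h_t,w_t^U)_t$ and the learner's coins. These are independent, as in Lemma 6.1. So the law of the mock transcript does not depend on $\theta$.

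**Comparison with the real experiment.** By (4) and Claim 5.1, we may assume the following at a cost of $O(Te^{-k})$: there is no wraparound, every block has $\lambda\le m-4k$, and every time has at most $k$ borderline blocks. At an observed time, each slot other than $I_t$ then has at most $K$ blocks that are not far. It cannot be selected without flagging a far block.

The two transcripts thus agree unless some query of the mock run flags a block at a censored time, or a far block at an observed time. Fix a query number, a time $t$ and a block.

*Censored times.* Fix all randomness except this block's $\sigma$, keeping its $(r,v)$ fixed. Whether $t$ is censored does not depend on $\sigma$. If it is censored, the query $z$ does not depend on $\sigma$ either. The block is then flagged with probability at most $|\mathcal L(z)|/2^m\le2^{-4k}$.

*Observed times.* Fix this block's $(r,U)$ and all randomness outside it, so that $e\sim\nu_U$. All far values of $e$ produce the same mock transcript, and hence the same query $z$. This query flags the block only if $e\in\tau(U)+\tau(z)+\mathcal L(z)$. There are at most $2^\lambda$ such values, and each far one has probability below $2^{-\lambda-2k}$. So the block is both far and flagged with probability at most $4^{-k}$.

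By a union bound, the transcripts differ with probability $O(Te^{-k}+QTn4^{-k})$. This proves (ii) for the core process. The embeddings of Section 6 give (ii) for both models. ∎

## C Proof of Proposition 3.1

Stack any number of consecutive states. Given the earlier states, the corresponding noise vectors are an affine function of the stack, whose linear part has norm at most $1+p\kappa$. So the stack has covariance at least $\gamma^2I$, both conditionally and unconditionally, where $\gamma=1/(1+p\kappa)$.

**Part 1.** Split time into $N$ segments of length $p+1$. In segment $i$, let $X_i$ stack the first $p$ states in reverse order, and let $y_i$ be the last state. Let $o_i$ indicate that all $p+1$ states are observed. Write $A_*=[A_1\cdots A_p]$.

Given the past, $X_i$, the last set and $o_i=1$, the response $y_i$ has law $\mathcal N(A_*X_i,I)$ truncated to a set of mass at least $\alpha$. For some $R=\mathrm{poly}(d,p,\kappa)$, we have $\|A_*\|_F\le R$, and both $\|X_i\|$ and $\|y_i-A_*X_i\|$ are $R^2$-subgaussian. Under these conditions, and for $N\ge\mathrm{poly}(1/\alpha)$, Theorem 2 of Plevrakis (2021) applies with $A_0=0$ and $\Sigma_0=R^{-2}I$. In the unnormalized form established in its proof, it gives a polynomial-time estimator with

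$$\mathbb E\sum_io_i\|(\widehat A-A_*)X_i\|^2\le\mathrm{poly}(d,p,R,1/\alpha,\log N). \tag{8}$$

Condition on the past before segment $i$. Then $o_i=1$ with probability at least $\beta=\alpha^{p+1}$. For a unit vector $u$, the event $|\langle u,X_i\rangle|<\beta\gamma/2$ has probability at most $\beta/2$. Hence

$$\mathbb E[o_iX_iX_i^\top\mid\text{past}]\succeq(\beta^3\gamma^2/8)I .$$

The associated martingale differences have polynomially bounded second moments. By Chebyshev's inequality, $\sum_io_iX_iX_i^\top\succeq(N\beta^3\gamma^2/16)I$ with probability 99%, once $N\ge\beta^{-6}\mathrm{poly}(d,p,\kappa)$. Markov's inequality in (8) finishes the proof.

**Part 2.** Fix $1\le j\le p$. Take $N$ pairs $(x_{t_i},x_{t_i+j})$, with the $t_i$ spaced $p+O(\kappa\log(Ndp\kappa))$ apart. Their common covariance $\Sigma_j$ is at least $\gamma^2I$, and their cross-covariances decay exponentially in the spacing. So their joint Gaussian law is within total variation distance $1/(100p)$ of the law of independent pairs.

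To obtain a single truncation set, draw $u\sim\mathcal N(0,1)$ and attach to it pair number $i(u)=\lceil N\Phi(u)\rceil$. If we repeat this $N'$ times, where $N\ge100pN'^2$, the indices are distinct except with probability $1/(100p)$. Up to these errors, we obtain i.i.d. samples from $\mathcal N(0,1\oplus\Sigma_j)$, censored by the single set

$$\{(u,x,x'):\ x\in S_{t_{i(u)}},\ x'\in S_{t_{i(u)}+j}\}.$$

This set has mass at least $\alpha^2$ and a membership oracle. For such a set, Theorem 1 of Daskalakis et al. (2018) estimates the covariance to relative Frobenius error $\epsilon'$, with probability 99%, using $\mathrm{poly}(d,1/\epsilon')$ samples and time. Taking entrywise medians of $O(\log(dp))$ runs, we obtain all the matrices $R_j=\mathbb E[x_{t+j}x_t^\top]$, $0\le j\le p$, to any inverse-polynomial accuracy.

Finally, the Yule–Walker equations state that $[R_1\cdots R_p]=A_*\Gamma$. Here $\Gamma\succeq\gamma^2I$ is the block Toeplitz covariance of $p$ consecutive states. Solving these equations amplifies the error by at most a polynomial factor. ∎
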